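# Limits of Acceleration in Distributional Reinforcement Learning: Lower Bounds for Z-Fitted Iteration with the Histogram Loss

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Distributional reinforcement learning (RL) is commonly trained by Z-fitted iteration, which repeatedly freezes a target and fits a softmax histogram to it under the KL divergence. Each fit has good optimization properties, and the unprojected Bellman operator contracts expected returns at rate $\gamma$. We prove that the whole iteration can nevertheless be slow, even when sampling is on-policy, the linear-softmax model contains the Bellman fixed point, and every fit is exact. Let $\gamma\ge 1/2$ and $H=1/(1-\gamma)$. For initial KL divergence at most one, small $\epsilon$, and a sufficiently large even number of bins, the worst-case number of target updates needed for value error $\epsilon$ is $\Theta(H^2/\epsilon^2)$, with averaging of iterates allowed. On the same hard instances, least-squares iteration needs $O(H\log(1/\epsilon))$ updates. We also show that the last iterate has no convergence rate that is uniform in the number of bins. Finally, from zero weights and for any fixed number of bins, no finite number of updates suffices for all problems. The main tool is a reduction by which linear-softmax models with ill-conditioned features simulate arbitrary log-linear models.

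## 1 INTRODUCTION

Expectation-based RL fits a value function to bootstrapped targets by least squares. Categorical distributional RL replaces this regression by a cross-entropy fit of the return distribution (Bellemare et al., 2017). Sun et al. (2021) formalize the procedure as *Z-fitted iteration* and study it with a linear-softmax histogram model (Imani & White, 2018). Their Proposition 1 states that the distributional Bellman operator is non-expansive in KL divergence and contracts expectations at rate $\gamma$. Their Theorems 2 and 3 give stability and acceleration guarantees for stochastic gradient descent within one fit. The natural improvement would combine these facts into a fast rate for the whole iteration.

Existing results make such a rate plausible. On-policy least-squares iteration contracts at rate $\gamma$ for every feature map (Tsitsiklis & Van Roy, 1997), and van der Laan & Kallus (2025) obtain an off-policy contraction by occupancy weighting. For return distributions, Bellemare et al. (2019) prove convergence with linear features under a Cramér loss, but leave the softmax case open. Kastner et al. (2025) prove convergence of a preconditioned KL update. Wu et al. (2023) and Hong et al. (2025) obtain geometrically decaying iteration error for fitted distributional evaluation under Bellman completeness, which requires the model to contain the backup of each of its members. Most recently, van der Laan & Kallus (2026) showed that KL-projected iteration for *occupancy ratios* contracts without completeness. We know of no earlier lower bound on the number of target updates for return distributions.

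In this paper, we show that the improvement is impossible, and we determine the rate that holds instead. We grant the algorithm infinite data, exact optimization, on-policy sampling and a correctly specified model. For $\gamma\ge1/2$, and for both histogram and categorical targets, we prove three lower bounds.

- With bounded initial KL divergence and enough bins, the worst-case error after $T$ updates is of order $\min\{1,H/\sqrt T\}$, and no averaging of iterates improves it (Theorem 1).
- With bounded initial KL divergence and a number of bins exponential in $T/H$, the error can stay arbitrarily small until a prescribed time $T$ and then jump to a constant (Theorem 2).
- From zero weights, with any fixed number of bins, the error can stay constant for arbitrarily many updates (Theorem 3).

These bounds concern the outer iteration, so no acceleration of the individual fits can remove them.

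## 2 PRELIMINARY KNOWLEDGE

Fix a policy $\pi$, and let $\mathcal S$ be the finite set of state-action pairs, which we call states. All our examples have one action, so evaluation and control coincide in them. A state $s$ produces a random reward $r$ and a successor $s'\in\mathcal S\cup\{\bot\}$, where $\bot$ denotes termination. We require $|r|\le1-\gamma$ if $s'\in\mathcal S$, and $|r|\le1$ if $s'=\bot$. Returns therefore lie in $[-1,1]$. Throughout, $\gamma\in[1/2,1)$ and $H=1/(1-\gamma)$.

**On-policy sampling.** Let $P$ be the substochastic transition matrix on $\mathcal S$. A positive probability vector $\rho$ is *on-policy* if $\rho P\le\rho$. This covers stationary distributions and the visit frequencies of complete episodes. Write $\|Q\|_\rho^2=\sum_s\rho(s)Q(s)^2$. By Jensen's inequality, the Bellman operator $\mathcal T^\pi Q=\mathbb E[r]+\gamma PQ$ is a $\gamma$-contraction in this norm. Its fixed point is $Q^\pi$.

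**Q-fitted iteration.** Given features $\mathbf x(s)$, least-squares iteration projects $\mathcal T^\pi Q_t$ orthogonally onto their span. The triangle inequality gives the classical bound

$$\|Q_t-Q^\pi\|_\rho\le\gamma^t\|Q_0-Q^\pi\|_\rho+H\min_w\|\mathbf x^\top w-Q^\pi\|_\rho. \tag{1}$$

**Histogram targets vs. categorical targets.** Return distributions are stored on $k\ge2$ equally spaced points $z_1<\dots<z_k$, with spacing $\Delta$. A reward $r$ acts on them through a Markov kernel $B_r$. We treat both standard choices.

- *Histogram targets* (Sun et al., 2021). The $z_i$ are the midpoints of $k$ equal bins of $[-1,1]$. The row $B_r(i,\cdot)$ is the law of the bin of $r+\gamma U$, with $U$ uniform on bin $i$.
- *Categorical targets* (Bellemare et al., 2017). Here $z_1=-1$ and $z_k=1$. The row $B_r(i,\cdot)$ splits $r+\gamma z_i$ between its neighboring points so as to preserve the mean.

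Terminal rewards are binned or split in the same way. We refer to the indices $1,\dots,k$ as bins in both cases. Set $b=1/k$ for histogram targets and $b=0$ for categorical targets. Then

$$B_r(i,j)>0\ \Rightarrow\ |z_j-r-\gamma z_i|\le\Delta,\qquad \Big|\sum_jB_r(i,j)z_j-r-\gamma z_i\Big|\le b. \tag{2}$$

Binning a terminal reward also changes its mean by at most $b$.

A *table* $q$ assigns a law $q(s)$ on the bins to every state. The distributional Bellman operator is $\mathfrak Tq(s)=\mathbb E[q(s')B_r\mid s]$, where $q(\bot)B_r$ stands for the binned terminal reward.

## 3 Z-FITTED ITERATION WITH THE HISTOGRAM LOSS

### 3.1 THE EXACT ITERATION

A *log-linear model* is a family $\mathcal Q_V=\{\operatorname{softmax}(h):h\in V\}$, where $V\subseteq\mathbb R^{\mathcal S\times k}$ is a linear space of logits and softmax acts on each state separately. The *linear-softmax model* of Sun et al. (2021) is the special case $h(s,i)=\mathbf x(s)^\top\theta_i$, with a free weight vector $\theta_i$ for each bin.

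Let $\mathcal D(p,q)=\sum_s\rho(s)D_{\rm KL}(p(s),q(s))$. With infinite data and exact optimization, Z-fitted iteration is

$$q_{t+1}=\operatorname*{argmin}_{q\in\mathcal Q_V}\mathcal D(\mathfrak Tq_t,q). \tag{3}$$

**Definition 1.** *(Admissible Problem) A problem is admissible if $\rho$ is on-policy and the model contains a table $q^*$ with $\mathfrak Tq^*=q^*$.*

On an admissible problem, Eq. 3 is well defined. Indeed, $q_t\ge cq^*$ for some $c\in(0,1]$, so $\mathfrak Tq_t\ge cq^*>0$. The loss is then strictly convex and coercive in the centered logits. Its unique minimizer is characterized by

$$\sum_{s,i}\rho(s)\big(\mathfrak Tq_t-q_{t+1}\big)(s,i)\,h(s,i)=0\quad\text{for all }h\in V. \tag{4}$$

We write

$$Q_t(s)=\sum_iz_iq_t(s,i),\qquad e_t=\|Q_t-Q^\pi\|_\rho,\qquad D_0=\mathcal D(q_0,q^*).$$

### 3.2 A BENCHMARK UPPER BOUND

The following estimate serves to certify that our lower bounds are tight. It combines the Pythagorean identity (Csiszár, 1975) with data processing. Closely related arguments appear in Boyen & Koller (1998) and van der Laan & Kallus (2026), where the operator is a strict KL contraction.

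**Proposition 1.** *On every admissible log-linear problem, for all $t\ge0$ and $T\ge1$,*

$$e_t\le Hb+\sqrt{2D_0},\qquad \frac1T\sum_{t=1}^Te_t\le Hb+2H\sqrt{D_0/T}.$$

The proof is in Appendix A. The bound looks loose in three ways: it is polynomial in $T$, its decay concerns only an average, and it involves $D_0$ rather than the training loss $\mathcal D(q^*,q_0)$. Theorems 1, 2 and 3 show that each of these features is necessary.

### 3.3 SIMULATING LOG-LINEAR MODELS

Our examples tie the logits of some bins to the logits of other bins. A linear-softmax model has independent weights for each bin and appears unable to do this. The next lemma shows that a small amount of additional data enforces any such linear ties.

**Lemma 1.** *(Simulation) Fix an admissible log-linear problem on $\mathcal S$, an initial table $q_0\in\mathcal Q_V$, an integer $T$ and $\delta\in(0,1)$. There is an admissible linear-softmax problem, with the same $\gamma$, bins and target rule, and with $\|\mathbf x(s)\|\le1$, such that:*

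*(1) It is obtained by adding states of total weight $\delta$, which terminate immediately and are never entered from $\mathcal S$.*

*(2) From any initialization that agrees with $q_0$ on $\mathcal S$, the error of each convex combination of the value estimates at times $0,\dots,T$ is within $3\sqrt\delta$ of its error in the original problem.*

*(3) One such initialization has initial divergence at most $D_0+\delta$. If $q_0$ is uniform, then $\theta=0$ also agrees with $q_0$ on $\mathcal S$.*

The proof is in Appendix B. Each added pair of states forces one linear relation between the weights of two adjacent bins. Summing these relations around the cycle of bins yields an arbitrary linear constraint on the logits.

## 4 DECELERATION EFFECT

**Theorem 1.** *(Deceleration) Let $\gamma\in[1/2,1)$, $T\ge1$, $D\in(0,1]$ and $\delta>0$. Let $k$ be even, with $k\ge16H$ for histogram targets and $k\ge H\cdot4^{7+3T/H^2}$ for categorical targets. There are an admissible linear-softmax problem and an initialization with $D_0\le D$ such that:*

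*(1) Every convex combination $\bar Q$ of $Q_0,\dots,Q_T$ satisfies*

$$\|\bar Q-Q^\pi\|_\rho\ge10^{-3}\sqrt D\,\min\{1,H/\sqrt T\}.$$

*(2) Q-fitted iteration with the same features, from any start $Q_0'$, has error at most $\gamma^t\|Q_0'-Q^\pi\|_\rho+\delta$ after $t$ updates.*

The proof is in Appendix C. Together with Proposition 1, it determines the worst-case rate.

**Corollary 1.** *Fix $\gamma\in[1/2,1)$, $T\ge1$ and $D\in(0,1]$, and let $k$ be even and sufficiently large. Over admissible linear-softmax problems with $D_0\le D$, the worst-case error of $\frac1T\sum_{t=1}^TQ_t$ lies between $10^{-3}$ and $3$ times $\sqrt D\min\{1,H/\sqrt T\}$.*

For $D=1$ and $\epsilon<10^{-3}$, reaching error $\epsilon$ therefore takes $\Theta(H^2/\epsilon^2)$ target updates. On the hard instances, Q-fitted iteration takes $O(H\log(1/\epsilon))$ updates from any start with bounded error. The quadratic dependence on the horizon does not need a fine grid: at fixed accuracy, $O(H)$ bins suffice under either target rule.

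**Why the horizon is squared.** The example is a corridor whose terminal reward has a random sign. Discounting shrinks the magnitude of a return but preserves its sign, so the KL loss treats the sign as undiscounted information. A tabular learner passes this information along the corridor at one state per update.

We instead let states at equal distances from the two ends share their sign parameter. Each fit then averages information moving in opposite directions, and the transport becomes a random walk. Crossing $H$ states now takes order $H^2$ updates. This reverses the lifting construction of Diaconis et al. (2000), which speeds up a random walk by unfolding it. A long middle section of the corridor stores the initial error and releases it slowly, which produces the factor $1/\epsilon^2$.

## 5 EFFECT OF RARE RETURNS

A small amount of probability on a very unlikely return has almost no effect on expected values, but it can carry substantial KL divergence. Shared parameters can convert that divergence into value error.

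### 5.1 NO RATE FOR THE LAST ITERATE

**Theorem 2.** *(Delayed Error) Let $\gamma\in[1/2,1)$, $T\ge1$, $\delta>0$ and $k>1+2H\gamma^{-T}$. For either target rule, there are an admissible linear-softmax problem and an initialization with $D_0\le1$ such that*

$$e_t\le\delta\quad(0\le t<T),\qquad e_T\ge1/10.$$

The proof is in Appendix D. The theorem rules out every bound $e_T\le Hb+f(T,\gamma)$ with $f(T,\gamma)\to0$ that is valid for all $k$ and all $D_0\le1$. For categorical targets, it also shows that $e_T$ cannot be bounded by any fixed multiple of $e_0$. Thus the contraction of expectations in Proposition 1 of Sun et al. (2021) does not survive the fitting step, even up to a constant factor.

### 5.2 NO RATE FROM ZERO WEIGHTS

The usual initialization $\theta=0$ has training loss $\mathcal D(q^*,q_0)\le\log k$. One might hope that this gives a rate depending only on $k$ and $\gamma$.

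**Theorem 3.** *(Zero Initialization) Let $\gamma\in[1/2,1)$, $k\ge2$ and $T\ge1$. For either target rule, there is an admissible linear-softmax problem on which, starting from $\theta=0$, every convex combination $\bar Q$ of $Q_0,\dots,Q_T$ satisfies $\|\bar Q-Q^\pi\|_\rho\ge1/10$.*

The proof is in Appendix E. Here $D_0$ grows with $T$. The theorem shows that the order of the two arguments in $D_0$ matters, and that $D_0$ cannot be replaced in Proposition 1 by a function of $k$ and $\gamma$.

## 6 DISCUSSIONS AND CONCLUSION

Our results leave the single-fit guarantees of Sun et al. (2021) untouched and limit how far they can be extended. In the worst case, the histogram loss replaces the geometric rate of least squares by the polynomial rate $H/\sqrt T$, and this rate is available only on average.

The examples are adversarial, and they make no prediction about typical neural agents. In particular, Lemma 1 uses ill-conditioned features. The bound in Eq. 1 is insensitive to conditioning, and the log-linear example behind Theorem 1 uses only features with values in $\{0,\pm1\}$. Two questions remain open. The first is the rate for well-conditioned linear-softmax features. The second is the exact rate for categorical targets when $k$ and $D_0$ are fixed and $T\to\infty$.

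**Reproducibility Statement.** All results are theoretical. The appendices give complete constructions and proofs, and we have not optimized the numerical constants.

## A PROOF OF PROPOSITION 1

*Proof.* Joint convexity and data processing give

$$D_{\rm KL}(\mathfrak Tq(s),q^*(s))\le\sum_{s'\in\mathcal S}P(s,s')D_{\rm KL}(q(s'),q^*(s')).$$

Averaging and using $\rho P\le\rho$, we get $\mathcal D(\mathfrak Tq,q^*)\le\mathcal D(q,q^*)$.

For $t\ge1$, put $d_t=\mathcal D(\mathfrak Tq_{t-1},q_t)$. Applying Eq. 4 to the difference of the logits of $q_t$ and $q^*$ yields

$$d_t+\mathcal D(q_t,q^*)=\mathcal D(\mathfrak Tq_{t-1},q^*)\le\mathcal D(q_{t-1},q^*).$$

Hence $\mathcal D(q_t,q^*)\le D_0$ and $\sum_{t\ge1}d_t\le D_0$.

By Pinsker's inequality, the means of two tables $p,q$ differ by at most $\sqrt{2\mathcal D(p,q)}$ in $\|\cdot\|_\rho$. By Eq. 2 and the contraction of $\mathcal T^\pi$, the mean of $q^*$ is within $Hb$ of $Q^\pi$. This proves the first claim.

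The same facts give $e_t\le\gamma e_{t-1}+b+\sqrt{2d_t}$. With $d_0=D_0$, induction gives

$$e_t-Hb\le\sum_{j=0}^t\gamma^{t-j}\sqrt{2d_j}.$$

By Young's convolution inequality, the right side has $\ell^2$ norm at most $2H\sqrt{D_0}$ as a sequence in $t$. Cauchy–Schwarz proves the second claim. $\square$

## B PROOF OF LEMMA 1

*Proof.* **Constraints.** Adding logits that are constant across bins does not change the model. We may therefore write

$$V=\{h:\langle c_a,h\rangle=0,\ a=1,\dots,A\},$$

where $A\ge1$ and $\sum_ic_a(s,i)=0$ for all $a$ and $s$. Index bins cyclically, and let $h_i\in\mathbb R^{\mathcal S}$ be column $i$ of $h$. With $v_{a,i}=-\sum_{l\le i}c_a(\cdot,l)$, summation by parts gives

$$\langle c_a,h\rangle=\sum_{i=1}^kv_{a,i}^\top(h_{i+1}-h_i).$$

**Features.** Use orthonormal feature directions $\mathbf e_s$ for $s\in\mathcal S$, $\mathbf f_a$ for $a\le A$, and $\mathbf g_{a,i}$ for $a\le A$, $i\le k$. Identify $v_{a,i}$ with a vector in the span of the $\mathbf e_s$. Add states $(a,i,\sigma)$ with $\sigma\in\{1,2\}$, and for a large constant $K$ set

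$$\mathbf x(s)=\mathbf e_s,\qquad \mathbf x(a,i,\sigma)=K(v_{a,i}-\mathbf f_a)+\sigma\mathbf g_{a,i}.$$

A common rescaling makes all feature norms at most one without changing the model. Give $\mathcal S$ the weights $(1-\delta)\rho$, and divide weight $\delta$ equally among the new states. The new states terminate immediately, so these weights are on-policy.

Write $\theta=(h,w,y)$ according to the three groups of directions. The logits on $\mathcal S$ are $h$. The logit of bin $l$ at $(a,i,\sigma)$ is

$$K\big(v_{a,i}^\top h_l-w_a(l)\big)+\sigma y_{a,i}(l).$$

Define

$$\xi_{a,i}=v_{a,i}^\top(h_{i+1}-h_i)-\big(w_a(i+1)-w_a(i)\big),$$

and let $\omega_{a,i,\sigma}$ be the log-odds of bin $i+1$ against bin $i$ at $(a,i,\sigma)$. Then

$$\sum_i\xi_{a,i}=\langle c_a,h\rangle,\qquad 2\omega_{a,i,1}-\omega_{a,i,2}=K\xi_{a,i}. \tag{5}$$

**Rewards.** For $h\in V$, the first identity in Eq. 5 lets us choose $w(h)$ so that every $\xi_{a,i}$ vanishes. Set $y^M_{a,i}(l)=0$ for $l\in\{i,i+1\}$ and $y^M_{a,i}(l)=-M$ otherwise. Put $\theta(h)=(h,w(h),y^M)$.

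Let $h^*,h_0,\dots,h_T\in V$ be logits of $q^*,q_0,\dots,q_T$. Fix $K$ and let $M\to\infty$. At the state $(a,i,\sigma)$, the laws given by $\theta(h^*),\theta(h_0),\dots,\theta(h_T)$ all tend to the uniform law on $\{i,i+1\}$, and their likelihood ratios stay bounded. Their pairwise KL divergences therefore tend to zero.

Choose $M=M(K)$ so that these divergences are at most $1/K$ at every new state, and so that $\theta(h^*)$ gives each of the bins $i,i+1$ mass at least $1/3$.

Let each new state pay the terminal reward $z_l$ with the probability that $\theta(h^*)$ assigns to bin $l$ there. The table of $\theta(h^*)$ is then a Bellman fixed point, so the problem is admissible. The initialization $\theta(h_0)$ has divergence at most $D_0+1/K$. This proves (1) and, for large $K$, (3).

**Trajectories.** Let $\tilde q_t$ be the new iterates. We show by induction on $t\le T$ that $\tilde q_t\to q_t$ on $\mathcal S$ as $K\to\infty$. This holds for $t=0$.

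Suppose it holds for some $t<T$. The targets $p^K=\mathfrak T\tilde q_t$ on $\mathcal S$ converge to $p=\mathfrak Tq_t>0$. The targets at the new states are their terminal laws. Let $(h^K,w^K,y^K)$ minimize the next loss. Comparison with $\theta(h_{t+1})$ gives

$$(1-\delta)\mathcal D(p^K,\operatorname{softmax}h^K)+\delta\,\ell^K\le(1-\delta)\mathcal D(p^K,q_{t+1})+1/K, \tag{6}$$

where $\ell^K\ge0$ is the average KL loss of the minimizer on the new states.

The right side is bounded in $K$. Since $p>0$, the centered versions of $h^K$ are bounded. The number of new states does not depend on $K$, so the KL loss at each of them is also bounded. The target at $(a,i,\sigma)$ gives both bins $i,i+1$ mass at least $1/3$, so every $\omega_{a,i,\sigma}$ is bounded. Eq. 5 now gives $\langle c_a,h^K\rangle=O(1/K)$.

Every limit point $h$ of the centered $h^K$ thus belongs to $V$. By Eq. 6, it satisfies $\mathcal D(p,\operatorname{softmax}h)\le\mathcal D(p,q_{t+1})$. Uniqueness of the minimizer implies $\operatorname{softmax}h=q_{t+1}$, which completes the induction.

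Take $K$ so large that the value estimates on $\mathcal S$ differ by at most $\delta$ for all $t\le T$. The true values on $\mathcal S$ are unchanged, and all pointwise errors are at most 2. The error norm of any convex combination therefore increases by at most $\delta+2\sqrt\delta$ and decreases by at most $3\delta$. This proves (2). $\square$

## C PROOF OF THEOREM 1

*Proof.* **The corridor.** Set

$$n=\lceil H\rceil,\qquad L=\max\{n,\lceil T/n\rceil\},\qquad m=L+2n-2,\qquad \eta=\frac1{3mnL}.$$

Then $n\ge2$, $2n\le m\le3L$ and $T\le nL$. We also use $\gamma^H\ge1/4$, which holds because $H\ge2$.

The states are $1,\dots,m$, with uniform $\rho$. With probability $\eta$, a state terminates with a reward uniform on $\{z_1,\dots,z_k\}$. Otherwise, state $j\ge2$ moves to $j-1$ with reward zero, and state 1 terminates with reward $\pm z_k$, each sign equally likely.

The weights are on-policy and $Q^\pi=0$. The fixed point $q^*$ is positive and symmetric. Let $\mu_j$ be the law of $|z|$ under $q^*(j)$.

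**The model.** Assign state $j$ to the class $[j]=\min\{j,m+1-j,n\}$. Each class $i<n$ consists of the states $i$ and $m+1-i$. Class $n$ has $L$ states. Let $V$ consist of the logits

$$h(j,l)=g_j(|z_l|)+\beta_{[j]}\operatorname{sign}(z_l),$$

with arbitrary functions $g_j$ and scalars $\beta_i$. Since $k$ is even, no $z_l$ is zero.

In this model, sign and magnitude are independent, the magnitude law is free at each state, and the mean sign is shared within each class. The model contains $q^*$. By Eq. 4, a fit matches the magnitude law of the target at each state and the average of its mean signs within each class.

Initialize with magnitude laws $\mu_j$ and mean sign $u=\sqrt D/2$ at every state. Bounding KL by the $\chi^2$ divergence gives $D_0\le u^2=D/4$.

**The dynamics.** The kernel $B_0$ commutes with reflection, so the magnitude laws remain $\mu_j$ at all times. Let $u_t(i)$ be the mean sign of class $i$, and set $u_t(0)=0$. The target at state 1 has mean sign zero. For $j\ge2$, the target has mean sign

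$$(1-\eta)(1-2f_j)\,u_t([j-1]),$$

where $f_j$ is the probability that $B_0$ reverses the sign of a point with magnitude law $\mu_{j-1}$.

For histogram targets $f_j=0$, because zero is a bin boundary. For categorical targets, note that $m/H\le6+3T/H^2$. The assumption on $k$ then gives $H\Delta<4^{-m/H}\le\gamma^m$. By Eq. 2, a point starting at $z_k=1$ stays at or above $\gamma^m-H\Delta>0$ during $m$ applications of $B_0$. A reversal can therefore occur only for mass that originates in a uniform terminal reward, so $f_j\le m\eta$.

In both cases,

$$(1-\eta)(1-2f_j)\ge1-3m\eta=\kappa,\qquad\text{where }\kappa=1-\frac1{nL}.$$

All $u_t(i)$ are consequently nonnegative, and

$$u_{t+1}(i)\ge\kappa\,\frac{u_t(i-1)+u_t(i+1)}2\quad(1\le i<n),\qquad u_{t+1}(n)\ge\kappa\,\frac{u_t(n-1)+(L-1)u_t(n)}L.$$

The profile $i/n$ is unchanged by the first average and is multiplied by $\kappa$ in the second. Induction gives $u_t(i)\ge u\kappa^{2t}i/n$. Since $T\le nL$ and $nL\ge4$, we have $\kappa^{2T}\ge(3/4)^8>1/10$. Thus

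$$u_t(i)\ge\frac{\sqrt D\,i}{20n}\qquad(t\le T,\ 1\le i\le n). \tag{7}$$

**The value error.** Let $\bar\mu_j$ be the mean of $\mu_j$. Eq. 2 and Jensen's inequality give $\bar\mu_j\ge(1-\eta)(\gamma\bar\mu_{j-1}-b)$, and $\bar\mu_1\ge(1-\eta)z_k$. Under either target rule, $k\ge16H\ge32$. So for $j\le n$,

$$\bar\mu_j\ge(1-\eta)^n\gamma^{n-1}z_k-Hb\ge\frac{23}{24}\cdot\frac14\cdot\frac{31}{32}-\frac1{16}>\frac18.$$

By Eq. 7, $Q_t(j)=u_t(j)\bar\mu_j\ge\sqrt D\,j/(160n)$ for all $j\le n$ and $t\le T$. The same bound holds for every convex combination $\bar Q$. Using $n/L\ge\frac12\min\{1,H^2/T\}$, we obtain

$$\|\bar Q-Q^\pi\|_\rho^2\ge\frac D{160^2}\cdot\frac n{3m}\ge\frac D{160^2}\cdot\frac n{9L}\ge\frac D{700^2}\min\{1,H^2/T\}.$$

Apply Lemma 1 with a sufficiently small parameter $\delta'$. This proves (1), with initial divergence at most $D$.

In the resulting problem, $Q^\pi$ vanishes outside the added states, so $\|Q^\pi\|_\rho\le\sqrt{\delta'}$. Taking $w=0$ in Eq. 1 proves (2) once $H\sqrt{\delta'}\le\delta$. $\square$

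## D PROOF OF THEOREM 2

We first describe a pair of states used in both remaining proofs. Call bin $k$ the *top* bin. Put $r_0=(1-\gamma)z_k$ and $B=B_{r_0}$. Under either target rule, $B$ keeps the top bin fixed.

**Detector and receiver.** For a large constant $\Phi$, let a *detector* state $0$ and a *receiver* state $\star$ share one scalar parameter:

$$h(0,i)=\Phi\beta\,\mathbb 1\{i=k\},\qquad h(\star,i)=\beta z_i.$$

The mass off the top bin at the detector, and the value estimate at the receiver, are respectively

$$y(\beta)=\frac{k-1}{k-1+e^{\Phi\beta}},\qquad \psi(\beta)=\frac{\sum_iz_ie^{\beta z_i}}{\sum_ie^{\beta z_i}}.$$

The function $\psi$ is continuous and strictly increasing, and $\psi(0)=0$. By symmetry of the grid,

$$\psi(1)\ge\frac{k^{-1}\sum_iz_i^2}{\cosh1}\ge\frac1{4\cosh1}>0.16.$$

The true parameter will be $\beta=1$. Let $\nu$ be the corresponding law at the detector. It gives each bin other than the top the mass $\alpha=1/(k-1+e^\Phi)$.

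The receiver terminates immediately, with reward $z_i$ drawn with probability proportional to $e^{z_i}$. Thus $Q^\pi(\star)=\psi(1)$. If the detector's target has mass $\bar y$ off the top bin, Eq. 4 shows that the fitted parameter satisfies

$$\psi(1)-\psi(\beta)=\frac{\rho(0)}{\rho(\star)}\,\Phi\big(\bar y-y(\beta)\big). \tag{8}$$

*Proof of Theorem 2.* Add states $1,\dots,T$, whose logits are unrestricted. Set $\rho(\star)=1/2$ and $\rho(j)=1/(2T+2)$ for $0\le j\le T$. All limits below are taken as $\Phi\to\infty$, with $T$, $k$ and $\gamma$ fixed.

**The environment.** Each state $j\in\{1,\dots,T\}$ terminates with probability $\eta=\alpha/T$, paying a reward uniform on the grid. Otherwise, state $j<T$ moves to $j+1$ with reward $r_0$, and state $T$ terminates with reward $z_k$. The resulting laws $q^*(j)$ are positive. Each has mass at most $T\eta=\alpha$ off the top bin, and so does $q^*(1)B$.

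With probability $1/2$, the detector moves to state 1 with reward $r_0$. Otherwise it terminates with a reward drawn from $2\nu-q^*(1)B$. For large $\Phi$ this is a probability law: its entries off the top are at least $\alpha$, and its top entry is at least $2\nu(k)-1\ge0$. It follows that $q^*(0)=\nu$, and the problem is admissible.

**The initialization.** Let $\lambda=(T+1)/(2\Phi)$, and let $\mathbf 1_1$ be the point mass on bin 1. Take $q_0=q^*$, except that

$$q_0(T)=(1-\lambda)q^*(T)+\lambda\mathbf 1_1.$$

Since $q^*(T,1)=\eta/k$, convexity of KL gives

$$D_0\le\frac\lambda{2T+2}\log\frac k\eta=\frac14+o(1).$$

**Before time $T$.** The fits at states $1,\dots,T$ are exact, because their logits are unrestricted. Hence, for $t<T$, the table $q_t$ differs from $q^*$ only at state $T-t$, where

$$q_t(T-t)-q^*(T-t)=(1-\eta)^t\lambda\,\big(\mathbf 1_1-q^*(T)\big)B^t.$$

On the states $0,\dots,T$, both $Q^\pi$ and the mean of $q^*$ tend to $z_k$. At the receiver they agree. Since $\lambda\to0$, we have $e_t=o(1)$ for every $t<T$.

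**At time $T$.** By Eq. 2, one application of $B$ changes the distance $d$ from $z_k$ to at least $\gamma d-\Delta$. Starting from bin 1, where $d\ge1$, the distance after $T$ applications is at least $\gamma^T-H\Delta$. This is positive by the assumption on $k$. So $\mathbf 1_1B^T$ has no mass on the top bin, and the detector's target at update $T$ satisfies

$$\bar y\ge\tfrac12(1-\eta)^{T-1}\lambda(1-\alpha),\qquad\text{hence}\qquad \frac{\rho(0)}{\rho(\star)}\Phi\bar y\ge\frac14-o(1).$$

Choose $\beta^\circ>0$ with $\psi(\beta^\circ)=\psi(1)-0.15$. This choice does not depend on $\Phi$, so $\Phi y(\beta^\circ)\to0$. If the fitted $\beta$ exceeded $\beta^\circ$, the left side of Eq. 8 would be below $0.15$ and the right side would be at least $1/4-o(1)$. For large $\Phi$, therefore, $\beta\le\beta^\circ$.

The error at the receiver is then at least $0.15$, and $e_T\ge0.15/\sqrt2>0.106$. Fix a sufficiently large $\Phi$ and apply Lemma 1 with a sufficiently small parameter. $\square$

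## E PROOF OF THEOREM 3

*Proof.* Use only the detector and the receiver of Appendix D, each with weight $1/2$. With probability $1/k$, the detector returns to itself with reward $r_0$. Otherwise it terminates with a reward drawn from

$$\frac{\nu-\nu B/k}{1-1/k}.$$

This is a probability law. Indeed, each entry of $\nu B$ off the top is at most $(k-1)\alpha$, and $\nu(k)\ge1/k$. The detector's fixed point is $\nu$, so the problem is admissible.

Start from $\beta_0=0$, which gives the uniform table, and write $y_t=y(\beta_t)$. Then $y_0\ge1/2$, and bin $k-1$ has mass $y_t/(k-1)$ at the detector.

Under $B$, bin $k-1$ stays off the top with probability $\gamma$ for categorical targets and $3/2-1/(2\gamma)$ for histogram targets. Both are at least $1/2$. The next target therefore has $\bar y\ge y_t/(2k^2)$. Since $|\psi|\le1$, Eq. 8 gives

$$y_{t+1}\ge\frac{y_t}{2k^2}-\frac2\Phi,\qquad\text{and hence}\qquad y_t\ge\frac12(2k^2)^{-t}-\frac4\Phi.$$

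For large $\Phi$, we have $y_t\ge\frac14(2k^2)^{-T}$ for all $t\le T$. The formula for $y$ then implies

$$\beta_t\le\frac{\log(4k)+T\log(2k^2)}\Phi.$$

Increasing $\Phi$ further ensures that $Q_t(\star)=\psi(\beta_t)\le0.01$ for all $t\le T$, whereas $Q^\pi(\star)>0.16$. Every convex combination of these estimates has error norm at least $0.15/\sqrt2>0.106$.

Lemma 1, with a sufficiently small parameter, transfers this bound to a linear-softmax problem initialized at $\theta=0$. $\square$
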